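# Faster Algorithms and a Lower Bound for Multi-resolution Quantization with Convex Codecells

Claude

*Autonomous unpublished manuscript*

**Abstract–** A multi-resolution quantizer encodes a random variable so that every prefix of a codeword index can be decoded. For an alphabet of size $N$, a rate $r\le\log_2N$, convex codecells and a monotone distortion measure, Dumitrescu and Wu design an optimal quantizer in $O(rN^2)$ time, given constant-time access to codecell distortions. Under the same assumptions we improve this bound at every rate. For arbitrary real costs we find an optimum in $O(N^2(\log\log N)^2)$ time, and in $N^{2-\Omega(\delta/\log\log N)}$ time when $2^r\le N^{1-\delta}$ for a fixed $\delta>0$. We also find a $(1+\epsilon)$-approximation in $O(\epsilon^{-1}r^2N\log^2N)$ time. For polynomially bounded integer costs we find an optimum in $O(2^rN\log^3N)$ time. This last bound is tight up to the logarithmic factors: for $r\ge4$ and general monotone distortion measures, exact design needs $\Omega(2^rN)$ distortion evaluations, even with randomization.

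**Key words:** *Quantization, multi-resolution coding, Monge property, submodularity, min-plus product, lower bounds.*

## 1 Introduction

A scalar quantizer represents a random variable $X$ by a fixed number of bits. Let $X$ take the values $x_1<\dots<x_N$, which form the alphabet $\mathcal A$, with probabilities $p(x_i)$. A quantizer of rate $r$ divides $\mathcal A$ into $K=2^r\le N$ codecells and reproduces each codecell by one element of a finite set $\mathcal B\supseteq\mathcal A$. When the number of bits that will reach the decoder is unknown, a truncated index should also give a good reproduction.

**Definition 1.** A multi-resolution quantizer (MRQ) of rate $r$ assigns a possibly empty codecell $C_u\subseteq\mathcal A$ to each binary word $u$ of length at most $r$. The empty word $\lambda$ receives $\mathcal A$, and for $|u|<r$ the cell $C_u$ is the disjoint union of $C_{u0}$ and $C_{u1}$.

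As in [9], we require the codecells to be convex, that is, to consist of consecutive symbols. This can exclude the unconstrained optimum [10], and "optimal" below always refers to the convex class.

For a single resolution the design problem is well understood. Wu [19] solved it in $O(KN)$ time for squared error, and Wu and Zhang [21] established the underlying Monge property for all monotone distortion measures. Chi and Lian [7] recently obtained $O(N\log N)$ time for every $K$.

For several resolutions, descent methods [6, 8] find local optima, and dynamic programming [16, 20] finds a global one. The best previous bound known to us for general rates is the $O(rN^2)$ of Dumitrescu and Wu [9]. Nested divide and conquer in the manner of Aggarwal and Park [2] is faster at low rates, but it loses a logarithmic factor at each of the $r$ levels. The general reduction of Monge sums to minimum cut [17] can produce $\Theta(KN^2)$ arcs.

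We give three faster algorithms and a lower bound. They draw on the following earlier ideas.

- The first algorithm uses nested search [2] and the monotonicity of minimizers on a lattice [18]. It searches on the codeword indices of selected symbols as well as on thresholds, which keeps the nesting shallow.
- The other two use the core-sparse Monge multiplication of Gawrychowski, Gorbachev and Kociumaka [12]. They combine it with geometric rounding, which is familiar from histogram construction [14]. Gorbachev [13] has used core-sparse products in approximation algorithms for edit distance, and we claim no priority for the idea of approximating by a matrix of small core.
- The third algorithm repeatedly solves an approximation of a residual problem, as Axiotis et al. [4] do for decomposable submodular functions. Compact residuals of Monge terms appear in [3, 15].
- The closest lower bound known to us is the $\Omega(N^{3/2})$ of Axiotis and Tzamos [5] for fixed-link paths from one source to all targets.

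Section 2 states the problem and the results. Section 3 gives the exact algorithm for real costs. Section 4 develops the approximation scheme, and Section 5 turns it into an exact algorithm for integer costs. Section 6 treats space and preprocessing, Section 7 the lower bound, and Section 8 the associated graph problem.

## 2 Problem Formulation

A distortion measure $d(x,y)\ge0$ is *monotone* if it does not decrease as $y$ moves away from $x$ on either side. Write $(a,b]$ for the cell $\{x_{a+1},\dots,x_b\}$, and let

$$D(a,b]=\min_{y\in\mathcal B}\sum_{a<i\le b}p(x_i)\,d(x_i,y).$$

If exactly $k$ bits arrive with probability $W(k)$, the *cost* of this cell on level $k$ is $\omega_k(a,b)=W(k)D(a,b]$. We put $\omega_0=0$, and we allow all costs to be scaled by a common positive factor.

A *threshold vector* is an integer vector $s$ with $0=s_0\le s_1\le\dots\le s_K=N$. We view the binary words as the nodes of a complete binary tree. If $u$ is the $k$-bit representation of $j$, its cell has the endpoints

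$$s[u]=\big(s_{j2^{r-k}},\,s_{(j+1)2^{r-k}}\big).$$

The common endpoint of $u0$ and $u1$ is the *split point* of $u$. The *thresholds of $u$* are its endpoints and, unless $u$ is a leaf, its split point.

**Problem 1.** Find a threshold vector minimizing $\bar D(s)=\sum_u\omega_{|u|}(s[u])$.

This is the design problem of [9]. We denote its optimal value by $D^*$. Our algorithms assume only that each cost can be evaluated in constant time and that

$$\omega_k\ge0,\qquad \omega_k(a,a)=0,\qquad \omega_k(a,b)+\omega_k(a',b')\le\omega_k(a,b')+\omega_k(a',b) \tag{1}$$

for $a\le a'\le b\le b'$. Condition (1) holds for every monotone distortion measure [9, 21]. Taking $a'=b$ shows that splitting a cell never increases the total cost. In particular, costs are monotone under inclusion of cells.

Our results follow. All three algorithms are deterministic.

**Theorem 1.** *For real costs satisfying (1), Problem 1 can be solved exactly in $O(N^2(\log\log N)^2)$ time. If $K\le N^{1-\delta}$ for a fixed $\delta>0$, it can be solved exactly in $N^{2-\Omega(\delta/\log\log N)}$ time.*

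Using the second bound for $K\le\sqrt N$ and the first otherwise gives $o(rN^2)$ time at every rate.

**Theorem 2.** *For real costs satisfying (1) and $0<\epsilon\le1$, a threshold vector of cost at most $(1+\epsilon)D^*$ can be found in $O(\epsilon^{-1}r^2N\log^2N)$ time.*

**Theorem 3.** *Let the costs be integers satisfying (1), with $\sum_k\omega_k(0,N)\le U$ and $U\ge2$. Then Problem 1 can be solved exactly with*

$$O\big(\min\{KN\log^2N\log U,\ \ N^2\log\log(NU)\}\big)$$

*operations on words of $O(\log(NU))$ bits.*

**Theorem 4.** *Let $16\le K\le N$. Suppose that an algorithm learns the distortion measure by querying values $D(a,b]$ and values of $d$ on $\mathcal A\times\mathcal B$. If it solves Problem 1 with probability at least $2/3$ for every monotone measure, then it makes $\Omega(KN)$ queries in the worst case. This holds even for uniform $p$, $|\mathcal B|<2N$, two nonzero weights $W(k)$, and integer costs with $U=O(N^6)$.*

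We shall use the recursion of [9]. Let $F_r=\omega_r$ and

$$F_k(a,b)=\omega_k(a,b)+\min_{a\le\xi\le b}\{F_{k+1}(a,\xi)+F_{k+1}(\xi,b)\}.$$

By [9, Section 4], each $F_k$ satisfies (1), and the largest minimizing $\xi$ is nondecreasing in $a$ and $b$. The search ranges therefore telescope along each diagonal $b-a=\text{const}$, so a diagonal costs $O(N)$ time. This gives two tools.

*Tabulation.* All values $F_k(a,b)$ with $b-a\le L$, and their largest minimizers, can be computed in $O(rNL)$ time.

*Folding.* For $1\le h<r$, the problem reduces in $O(hN^2)$ time to one of rate $r-h$ whose last level has cost $F_{r-h}$. This does not increase $\sum_k\omega_k(0,N)$. A problem of rate one is solved by a linear scan.

## 3 Optimal MRQ Design for Real Costs

Short cells can be tabulated cheaply, and a quantizer has few long cells. The difficulty is that we do not know which nodes of the tree carry the long cells. The next proposition bounds the cost of finding them.

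**Proposition 1.** *For every integer $m$ with $2\le m\le N$, Problem 1 can be solved in time*

$$O(rN^2/m)+KN(\log N)^{O(\log(mr))}.$$

We prepare the proof with a search procedure and a decomposition of the tree.

Threshold vectors form a lattice under componentwise minimum $\wedge$ and maximum $\vee$. To break ties, we minimize the pair $f(s)=(\bar D(s),-\sum_js_j)$ in lexicographic order. Applying (1) to each node gives

$$f(s\wedge s')+f(s\vee s')\le f(s)+f(s'). \tag{2}$$

On every nonempty sublattice $\mathcal X$, the function $f$ has a unique minimizer $y(\mathcal X)$, namely the componentwise greatest minimizer of $\bar D$.

A *coordinate* is either a threshold $s\mapsto s_j$ or an *address* $s\mapsto|\{j:s_j\ge z\}|$, where $1\le z\le N$. The address identifies the leaf that contains $x_z$. Because $s$ is sorted, every coordinate turns $\wedge$ and $\vee$ into minimum and maximum.

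Call $s^-$ a *lower bracket* of $\mathcal X$ if $s\vee s^-\in\mathcal X$ and $f(s\vee s^-)\le f(s)$ for all $s\in\mathcal X$. Define an *upper bracket* $s^+$ in the same way with $\wedge$.

**Lemma 1.** *Let $s^-,s^+$ be brackets of $\mathcal X$, let $c$ be a coordinate, and consider the nonempty sets $\mathcal X_t=\{s\in\mathcal X:c(s)=t\}$.*

1. *We have $s^-\le y(\mathcal X)\le s^+$.*
2. *If $c(s^-)\le t\le c(s^+)$, then $s^-,s^+$ are brackets of $\mathcal X_t$.*
3. *The vector $y(\mathcal X_{t'})$ is a lower bracket of $\mathcal X_t$ if $t'<t$, and an upper bracket if $t'>t$.*

*Proof.* Part 1 follows from uniqueness of the minimizer. For part 2, note that $c(s\vee s^-)=c(s\wedge s^+)=t$ for $s\in\mathcal X_t$.

For part 3, let $t'<t$, $y=y(\mathcal X_{t'})$ and $s\in\mathcal X_t$. Then $s\vee y\in\mathcal X_t$ and $s\wedge y\in\mathcal X_{t'}$. Hence $f(s\wedge y)\ge f(y)$, and (2) gives $f(s\vee y)\le f(s)$. The case $t'>t$ is symmetric. □

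A *search on $c$* computes $y(\mathcal X)$ as follows. Let $J$ be the set of $t\in[c(s^-),c(s^+)]$ with $\mathcal X_t\ne\emptyset$. Solve the subproblem $\mathcal X_t$ for the median $t$ of $J$, then for the medians of the two halves, and so on, through $O(\log N)$ generations. The brackets passed to $\mathcal X_t$ are the solutions for the nearest smaller and larger values from earlier generations. Where there is no such value, pass $s^-$ or $s^+$. Return the cheapest solution, preferring the largest $t$ in a tie. Lemma 1 shows that this is correct.

Define the *weight* of a call as $1+\|s^+-s^-\|_1$. It is at least $|J|$. By Lemma 1, the brackets used in one generation form a chain

$$s^-\le s_{(1)}^-\le s_{(1)}^+\le s_{(2)}^-\le\dots\le s^+ .$$

Their total weight is thus at most twice the weight of the call. Consequently,

$$\text{total weight of the subproblems}\ \le\ O(\log N)\cdot\text{weight of the call}. \tag{3}$$

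To *cut* a node is to fix its thresholds and delete it from the tree. The remaining connected components are the *regions*.

Distinct regions can be optimized independently. Indeed, an endpoint of a node $u$ is $s_0$, $s_K$, or the split point of an ancestor $v$. In the last case it is a threshold of every node on the path from $v$ to $u$. It is therefore fixed unless the whole path lies in one region. So every cost term, and every constraint $s_j\le s_{j+1}$, involves free thresholds of at most one region.

The *symbols* of a region $R$ are those lying in tree leaves that belong to $R$. They form the top cell of $R$ minus the cells of the cut nodes directly below $R$, so the fixed thresholds determine them. The *skeleton* of $R$ is the set of its nodes that have a cut descendant. If nonempty, it is connected.

**Algorithm 1.** Tabulate with $L=\lceil N/m\rceil$. Apply the following procedure to the whole tree, with the least and greatest threshold vectors as brackets. Let $R$ be the current region and $n$ its number of symbols.

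*Case 1: $n>L$.* Take the symbols of ranks $\lceil n/3\rceil$ and $n+1-\lceil n/3\rceil$ in $R$, and perform nested searches on their two addresses. Each pair of addresses determines two leaves, possibly equal, and their lowest common ancestor. Continue with nested searches on the thresholds of these nodes. Then cut the nodes and recurse on each of the at most three regions formed from $R$, using the current brackets.

*Case 2: $n\le L$ and the skeleton is nonempty.* Take a centroid of the skeleton and perform nested searches on its three thresholds. Cut it and recurse as in Case 1.

*Case 3: $n\le L$ and the skeleton is empty.* Then $R$ is a complete subtree whose top cell has at most $L$ symbols. Use the tables. Following the largest minimizing split points gives the greatest minimizer.

*Proof of Proposition 1.* The searches made while processing $R$ constrain only the free thresholds of $R$. By independence, their outcomes agree outside $R$. It therefore suffices to compute each minimizer on $R$ and to compare costs on $R$. With Lemma 1, this proves correctness. The full vectors are needed only for the analysis of weights.

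We next bound the nesting depth. In Case 1, the region above the common ancestor contains only symbols outside the interval spanned by the two chosen symbols. The region below it on the left contains only symbols preceding the second chosen symbol, and symmetrically on the right. Each new region thus has at most $2n/3$ symbols.

Hence Case 1 occurs $O(\log m)$ times along a branch, with at most nine searches each time. At that point $O(\log m)$ nodes have been cut, so the skeleton has $O(r\log m)$ nodes. Case 2 creates no new skeleton nodes and at least halves the skeleton. The total nesting depth is therefore $\nu=O(\log(mr))$.

The first call has weight at most $KN$, and passing to new regions multiplies the total weight by at most three. By (3), there are $KN(\log N)^{O(\nu)}$ calls.

It remains to bound the work per call. A solution on $R$ is stored as its cost and the thresholds of its $2^{O(\nu)}$ cut nodes. Everything else is in the tables. Any threshold of a node of $R$, and the address of any symbol of $R$, can be read by descending from the top of $R$. Each bracket is an initial vector or a solution computed on a region containing the current one. So $c(s^-)$ and $c(s^+)$ are available.

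The current set $\mathcal X$ is defined by $O(\nu)$ bounds on single thresholds. Its least and greatest elements are step functions with $O(\nu)$ steps. One can pass from the former to the latter inside $\mathcal X$ by unit increments, each changing $c$ by at most one. Thus $J$ is an interval whose ends can be read from these two elements and the brackets.

The work per call is $2^{O(\nu)}r^{O(1)}$, which the stated bound absorbs. Tabulation takes $O(rN^2/m)$ time. □

*Proof of Theorem 1.* Bound the second term of Proposition 1 by $KN\,2^{C\log(mr)\log\log N}$, with $C$ constant and logarithms to base 2.

If $K\le N^{1-\delta}$, take $m=\lfloor N^{\delta/(4C\log\log N)}\rfloor$. For large $N$ we have $r\le\sqrt m$, and the time is $O(N^2/\sqrt m+N^{2-\delta/2})$.

For general $K$, take $m=2r$ and first fold

$$h=\min\{r-1,\ \lceil C\log(2r^2)\log\log N\rceil\}$$

levels. The remaining problem takes $O(N^2)$ time, and folding takes $O(N^2(\log\log N)^2)$. □

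## 4 Complexity Reduction by Rounding

We now replace the tables of the dynamic program by approximations of nearly linear size.

All matrices are indexed by $\{0,\dots,N\}^2$, and inequalities between them are entrywise. A matrix $A$ is *Monge* if every row difference $\partial_iA(b)=A(i,b)-A(i-1,b)$ is nonincreasing in $b$. Equivalently, the last inequality of (1) holds for all $a\le a'$ and $b\le b'$. A matrix is *separable* if it has the form $\alpha(a)+\beta(b)$.

The *core size* of $A$ is the total number of jumps of the functions $\partial_iA$. Its *condensed form* lists these jumps, the first row and the first column. The min-plus product is $(A\otimes B)(a,b)=\min_\xi\{A(a,\xi)+B(\xi,b)\}$. We use two known results.

**Fact 1** [1]. All row minima, or all column minima, of a Monge matrix can be found with $O(N)$ operations and entry evaluations.

**Fact 2** [12, Theorems 1.1 and 1.2, Facts 2.4 and 4.1]. Let $A,B$ be Monge matrices in condensed form, with total core size $S$. Then $A\otimes B$ is Monge and has core size at most $2S$. Its condensed form can be computed deterministically in $O((N+S)\log N)$ time. Within the same bound, all three matrices can be prepared for $O(\log N)$-time access to entries.

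First we remove the order constraints. Let $\Lambda=1+2\sum_k\omega_k(0,N)$, so that $\Lambda\ge1+2D^*$. Put $A_\lambda(a,b)=\Lambda(a+N-b)$, and for $u\ne\lambda$ put

$$A_u(a,b)=\begin{cases}\omega_{|u|}(a,b),&a\le b,\\ \Lambda(a-b),&a>b.\end{cases} \tag{4}$$

These matrices are nonnegative and Monge. The adjacent Monge inequalities follow from (1) above the diagonal, from nonnegativity on it, and from linearity below it.

Let $\Phi(s)=\sum_uA_u(s[u])$ for $s\in\{0,\dots,N\}^{K+1}$. Then $\Phi=\bar D$ on threshold vectors, and $\Phi\ge\Lambda$ elsewhere.

The next proposition is stated for arbitrary matrices $A_u$, because Section 5 will modify them.

**Proposition 2.** *Let $A_u$, $|u|\le r$, be nonnegative Monge matrices with constant-time access, and let $\Psi(s)=\sum_uA_u(s[u])$. Choose positive integers $n_1,\dots,n_r$ and reals $0<2q\le\Theta$, and put $\gamma=\prod_{k=1}^r(1+1/n_k)$. Algorithm 2 below returns a number $\mu$ and a vector $s$ with*

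$$0\le\mu\le\min\Psi,\qquad \min\{\Psi(s),\Theta\}\le\gamma(\mu+2KNq). \tag{5}$$

*It spends $O((n_k+n_{k+1})N\log N\log(\Theta/q))$ time on each node of level $k$, where $n_0=n_{r+1}=0$.*

Two lemmas lead to the proof. The first writes a nonnegative Monge matrix as a sum without cancellation. We use $x^+=\max(x,0)$ and $x^-=\max(-x,0)$ for real $x$.

**Lemma 2.** *Let $H\ge0$ be Monge. Put $\phi(a)=\min_bH(a,b)$ and $\psi(b)=\min_a\{H(a,b)-\phi(a)\}$, and let $a=z(b)$ attain the latter minimum. Put $\Delta_i(b)=\partial_iH(b)-\phi(i)+\phi(i-1)$. Then $\phi,\psi\ge0$. Moreover, $\Delta_i(b)\le0$ for $i\le z(b)$ and $\Delta_i(b)\ge0$ for $i>z(b)$. Consequently,*

$$H(a,b)=\phi(a)+\psi(b)+\sum_{1\le i\le a}\Delta_i(b)^++\sum_{a<i\le N}\Delta_i(b)^-. \tag{6}$$

*Proof.* Clearly $\phi,\psi\ge0$. The matrix $\bar H(a,b)=H(a,b)-\phi(a)-\psi(b)$ is nonnegative and Monge, with row differences $\Delta_i$. It vanishes at $(z(b),b)$. It also has a zero in every row, since $\psi(b)=0$ whenever $b$ attains $\phi(a)$.

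Let $i>z(b)$, and choose $b'$ with $\bar H(i-1,b')=0$. If $b'\ge b$, then $\Delta_i(b)\ge\Delta_i(b')=\bar H(i,b')\ge0$. If $b'<b$, then

$$\bar H(z(b),b')+\bar H(i-1,b)\le\bar H(z(b),b)+\bar H(i-1,b')=0.$$

So $\bar H(i-1,b)=0$, and again $\Delta_i(b)\ge0$. Reversing the order of both rows and columns gives the case $i\le z(b)$. Summing the differences between rows $z(b)$ and $a$ yields (6). □

**Lemma 3.** *Let $H\ge0$ be Monge, let $n\ge1$ be an integer, and let $0<2q\le\Theta$. There is a Monge matrix $\tilde H$ of core size at most $2gN$, where $g=O(n\log(\Theta/q))$, such that*

$$0\le\tilde H\le H,\qquad \min\{H,\Theta\}\le(1+1/n)\tilde H+Nq. \tag{7}$$

*Suppose that $H=A+P$, where $A$ has constant-time access and $P$ is a Monge matrix in condensed form with core size $S$. Then the condensed form of $\tilde H$ can be computed in $O((gN+S)\log N)$ time.*

*Proof.* Define $t_0=0$ and $t_{j+1}=t_j+\lfloor t_j/n\rfloor+1$, stopping at the first $g$ with $t_gq\ge\Theta$. Since $t_1=1$ and $t_{j+1}>(1+1/n)t_j$, the number $g$ is as claimed.

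For $x\ge0$, let $\operatorname{rd}(x)$ be the largest $t_jq\le x$, and put $\operatorname{rd}(-x)=-\operatorname{rd}(x)$. This function is nondecreasing and takes $2g+1$ values. For $x\ge0$,

$$0\le\operatorname{rd}(x)\le x,\qquad\min\{x,\Theta\}\le(1+1/n)\operatorname{rd}(x)+q.$$

Define $\tilde H$ by replacing every $\Delta_i(b)$ in (6) with $\operatorname{rd}(\Delta_i(b))$. All terms of (6) are nonnegative, and $x\mapsto\min\{x,\Theta\}$ is subadditive on nonnegative numbers. This gives (7). Furthermore,

$$\partial_i\tilde H(b)=\phi(i)-\phi(i-1)+\operatorname{rd}(\Delta_i(b))$$

is nonincreasing and has at most $2g$ jumps.

For the computation, obtain $\phi$ and $\psi$ from Facts 1 and 2. Store each $\partial_iP$ as a sorted array of constant pieces. To locate where $\Delta_i$ crosses a grid value, use binary search first among these pieces and then within one piece. Each probe takes constant time, so all jumps are found in $O(gN\log N)$ time. The first row of $\tilde H$ is obtained by adding $N$ step functions to $\phi(0)+\psi$, in $O(gN)$ time. The first column follows from the row differences. □

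**Algorithm 2.**

*Step 1.* Process the nodes from the leaves to the root. Set $P_u=0$ at a leaf and $P_u=E_{u0}\otimes E_{u1}$ otherwise. Let $H_u=A_u+P_u$. For $u\ne\lambda$, compute $E_u=\tilde H_u$ by Lemma 3 with $n=n_{|u|}$.

*Step 2.* Let $\mu$ be the least entry of $H_\lambda$, and let $s[\lambda]$ be its position. From the root downward, choose the split point of each internal node $u$ to attain the minimum defining $P_u(s[u])$.

*Proof of Proposition 2.* The time bound follows from Facts 1 and 2 and Lemma 3. Rounding preserves nonnegativity and never increases an entry, so $0\le\mu\le\min\Psi$.

Let $T_u$ be the sum of $A_v(s[v])$ over the subtree of $u$. Put $\gamma_k=\prod_{j=k}^r(1+1/n_j)$ and $e_k=(2^{r-k+1}-1)Nq$. Thus $\gamma_{r+1}=1$, $e_{r+1}=0$ and $e_k=2e_{k+1}+Nq$. We claim that, for $|u|=k\ge1$,

$$\min\{T_u,\Theta\}\le\gamma_k\big(E_u(s[u])+e_k\big).$$

Assume the claim for the children of $u$, if it has any. Subadditivity and the choice of split point give

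$$\min\{T_u,\Theta\}\le\gamma_{k+1}\big(H_u(s[u])+2e_{k+1}\big). \tag{8}$$

The left side is at most $\Theta$, so we may replace $H_u(s[u])$ by its minimum with $\Theta$. Then (7) proves the claim for $u$. At the root, (8) gives (5). □

*Proof of Theorem 2.* If $\epsilon<1/N$, the $O(rN^2)$ algorithm meets the bound. Assume $\epsilon\ge1/N$.

We first compute the bottleneck value $B=\min_s\max_u\omega_{|u|}(s[u])$ over threshold vectors. It satisfies $B\le D^*\le2KB$. Given $t\ge0$, let $\ell_k(a)$ be the largest $b\ge a$ with $\omega_k(a,b)\le t$. This function is nondecreasing and is found by a linear scan. Put

$$R_r=\ell_r,\qquad R_k(a)=\min\{\ell_k(a),\,R_{k+1}(R_{k+1}(a))\}.$$

By induction, a cell $(a,b]$ on level $k$ has a subtree with all costs at most $t$ exactly when $b\le R_k(a)$. Necessity follows from monotonicity, and for sufficiency we split at $\min\{b,R_{k+1}(a)\}$. Hence $B\le t$ can be tested, with a witness, in $O(rN)$ time.

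The candidates for $B$ lie in $O(rN)$ sorted lists $\omega_k(a,\cdot)$. Testing the weighted median of the list medians discards at least a quarter of the remaining candidates. So $O(\log N)$ tests find $B$. If $B=0$, the witness is optimal.

Otherwise, run Algorithm 2 on the matrices defining $\Phi$, with

$$n_k=\lceil4r/\epsilon\rceil,\qquad q=\frac{\epsilon B}{6KN},\qquad\Theta=5KB.$$

Then $\gamma\le e^{\epsilon/4}\le1+\epsilon/2$, so $\gamma(\mu+2KNq)\le(1+\epsilon)D^*<\Theta$. By (5), $\Phi(s)\le(1+\epsilon)D^*<\Lambda$. Thus $s$ is a threshold vector of the required cost.

All nodes on one level have the same matrices, so Step 1 is performed once per level. This takes $O(\epsilon^{-1}r^2N\log^2N)$ time in total. Step 2 yields a threshold vector however ties are broken, so every minimizing split point lies within its cell. Scanning only the cell costs $O(N\log N)$ per level. □

## 5 Optimal MRQ Design for Integer Costs

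The error of Algorithm 2 is governed by the size of the optimum. To reduce it, we subtract the lower bound $\mu$ from the objective while keeping every matrix nonnegative and Monge, and then run the algorithm again.

**Proposition 3.** *After a run of Algorithm 2, one can compute in $O(KN\log^2N)$ further time separable matrices $\sigma_u\le A_u$ such that $\sum_u\sigma_u(s[u])=\mu$ for every $s\in\{0,\dots,N\}^{K+1}$.*

The proof needs a separation lemma. Its existence assertion is a case of Frank's discrete separation theorem [11]. We give a fast construction.

**Lemma 4.** *Let $Y,Z$ be Monge matrices with $Y+Z\ge0$. A separable $\sigma$ with $-Z\le\sigma\le Y$ can be found with $O(N\log N)$ operations and entry evaluations.*

*Proof.* Apply Lemma 2 to $H=Y+Z$, and fix $i$. The function $f_1=\partial_iY$ is nonincreasing. The function $f_2=f_1-\Delta_i$ is nondecreasing, since it differs from $-\partial_iZ$ by a constant. Put

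$$t_i=\max_b\min\{f_1(b),f_2(b)\}.$$

Binary search for the sign change of $\Delta_i$ finds this value.

For all $b,b'$ we have $\min\{f_1(b'),f_2(b')\}\le\max\{f_1(b),f_2(b)\}$: use $f_1$ if $b'\ge b$, and $f_2$ otherwise. So $t_i$ lies between $f_1(b)$ and $f_2(b)$ for every $b$. Equivalently, $\partial_iY(b)-t_i$ lies between $0$ and $\Delta_i(b)$.

Let $\sigma$ be the separable matrix with $\partial_i\sigma=t_i$ and $\sigma(z(b),b)=Y(z(b),b)$. Sum the row differences of $Y-\sigma$ between rows $z(b)$ and $a$. The signs established in Lemma 2 give $0\le Y-\sigma\le\bar H\le Y+Z$. □

*Proof of Proposition 3.* We construct separable matrices $\tau_u\le H_u$ from the root downward, starting with the constant matrix $\tau_\lambda=\mu$. At a leaf, take $\sigma_u=\tau_u$.

At an internal node, apply Lemma 4 to $Y=A_u$ and $Z=P_u-\tau_u$. This gives $\sigma_u\le A_u$ with $\tau_u-\sigma_u\le P_u$. Write $(\tau_u-\sigma_u)(a,b)=\alpha(a)+\beta(b)$, and define

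$$\chi(\xi)=\min_a\{E_{u0}(a,\xi)-\alpha(a)\},$$

$$\tau_{u0}(a,\xi)=\alpha(a)+\chi(\xi),\qquad \tau_{u1}(\xi,b)=\beta(b)-\chi(\xi).$$

Then $\tau_{u0}\le E_{u0}\le H_{u0}$. If $a$ attains $\chi(\xi)$, then also

$$\tau_{u1}(\xi,b)=\alpha(a)+\beta(b)-E_{u0}(a,\xi)\le P_u(a,b)-E_{u0}(a,\xi)\le E_{u1}(\xi,b)\le H_{u1}(\xi,b).$$

For every $s$ we have

$$\tau_u(s[u])=\sigma_u(s[u])+\tau_{u0}(s[u0])+\tau_{u1}(s[u1]),$$

and these identities telescope to the assertion. By Lemma 4 and Fact 1, a node needs $O(N\log N)$ evaluations, each taking $O(\log N)$ time. □

**Algorithm 3.** Start with the matrices defining $\Phi$. Let $G$ and $N'$ be the least powers of two with $G\ge U$ and $N'\ge N$.

*Step 1.* Run Algorithm 2 with $n_k=5(r-k+1)^2$, $q=G/(16KN')$ and $\Theta=2G$. If $G=1$, return $s$.

*Step 2.* Replace each $A_u$ by $A_u-\sigma_u$, using Proposition 3. Halve $G$ and go to Step 1.

*Proof of Theorem 3.* Each current $A_u$ is its initial value minus one stored separable matrix. It therefore remains Monge and has constant-time access. By Proposition 3, it also remains nonnegative, and $\Phi-\Psi$ is a nonnegative constant.

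Write $\Psi^*=\min\Psi$. We show that $\Psi^*\le G$ at the start of every round. This holds initially. Since $\gamma\le e^{\pi^2/30}<3/2$, we have

$$\gamma(\mu+2KNq)\le\tfrac32\mu+\tfrac14G<\Theta.$$

Hence (5) gives

$$\Psi^*\le\Psi(s)\le\tfrac32\mu+\tfrac14G. \tag{9}$$

The next minimum is therefore $\Psi^*-\mu\le\frac13\Psi^*+\frac16G\le\frac12G$, as required.

When $G=1$, inequality (9) and $\mu\le\Psi^*\le1$ give $\Phi(s)-D^*=\Psi(s)-\Psi^*\le\frac34$. Since $\Phi$ is integer valued, $\Phi(s)=D^*<\Lambda$. So $s$ is an optimal threshold vector.

There are $O(\log U)$ rounds. By Propositions 2 and 3, each takes time

$$O\Big(\sum_{k=0}^r2^k(r-k+1)^2N\log^2N\Big)=O(KN\log^2N).$$

This proves the first bound. For the second, first fold $h=\min\{r-1,\lceil\log_2(\log^2N\log U)\rceil\}$ levels. The remaining problem takes $O(N^2)$ time.

Finally we check the word size. Entries of $A_u,P_u,H_u,E_u$ always lie between $0$ and $\max\Phi=O(KNU)$. Each $\sigma_u$ is the difference of two successive matrices $A_u$, and each entry of $\tau_u$ is a sum of fewer than $2K$ entries of matrices $\sigma_v$. Storing separable matrices with $\alpha(0)=0$ thus keeps all magnitudes within $N^{O(1)}U$. All matrix entries are integer multiples of $1/(16KN')$. Words of $O(\log(NU))$ bits suffice. □

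## 6 Space Complexity and Preprocessing

Only the separable corrections, which occupy $O(KN)$ words, are carried from one round of Algorithm 3 to the next. Its space is therefore bounded by the work of one round, namely $O(KN\log^2N)$ words.

All our time bounds assume constant-time access to costs. For squared error, the best reproduction value of a cell is the element of $\mathcal B$ nearest to its centroid. If $\mathcal B$ is an arithmetic progression, prefix sums of $p(x_i)$, $p(x_i)x_i$ and $p(x_i)x_i^2$ give constant-time access after $O(N)$ preprocessing, as in [19].

Suppose in addition that the elements of $\mathcal B$, the histogram counts and the unnormalized weights $W(k)$ are integers of magnitude $N^{O(1)}$. Then $U=N^{O(1)}$, and the entire exact design takes $O(KN\log^3N)$ time.

For a general monotone measure given as a table, the $O(N|\mathcal B|)$ preprocessing of [9, 21] must be added to our bounds, as it must to the bound of [9].

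## 7 A Lower Bound

We construct an instance with $\Omega(KN)$ optimal quantizers, each containing a different distinguished cell. Lowering the cost of one such cell forces an algorithm to find it. Below, $[\,\cdot\,]$ around a condition denotes its indicator.

For a function $w$ on pairs $a\le b$, and for $1\le i<j\le N$, define its *densities* by

$$\rho_{ij}=w(i-1,j)+w(i,j-1)-w(i-1,j-1)-w(i,j).$$

**Lemma 5.** *Suppose that $w(a,a)=w(a,a+1)=0$ for all $a$, and that all densities are nonnegative. Then $w(a,b)=D(a,b]$ for a monotone distortion measure, with $x_i=i$, uniform $p$ and $\mathcal B=\{1,\frac32,2,\dots,N\}$.*

*Proof.* Induction on $b-a$ gives $w(a,b)=\sum_{a<i<j\le b}\rho_{ij}$. Define

$$d(i,y)=N\sum_{j>i}\rho_{ij}[2y>i+j]+N\sum_{j<i}\rho_{ji}[2y\le i+j], \tag{10}$$

and $d(x,y)=0$ for $x\notin\mathcal A$. The first sum vanishes for $y\le i$ and the second for $y\ge i$, so $d$ is monotone.

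In $\frac1N\sum_{a<i\le b}d(i,y)$, each pair $i<j$ inside the cell contributes exactly $\rho_{ij}$, whatever $y$ is. Pairs with one member outside contribute nonnegative amounts. For a nonempty cell these all vanish at $y=(a+b+1)/2$. □

Put $a_0=K/2-2$ and $b_0=\lfloor3N/4\rfloor$. Call a position $i\in\{1,\dots,N-1\}$ *central* if $a_0<i<b_0$. There are at least $N/4$ central positions. A position $i\le a_0$ has *rank* $a_0-i+1$, and a position $i\ge b_0$ has rank $i-b_0+1$.

Let $c_i=(i-a_0)^2+(b_0-i)^2$ for central $i$, and $c_i=3N^3\operatorname{rank}(i)$ otherwise. Define

$$w(a,b)=(b-a)(b-a-1)+\sum_{a<i<b}c_i+3N^5[a\le a_0][b\ge b_0]. \tag{11}$$

This function satisfies the hypotheses of Lemma 5, and all its densities are at least 2.

For $1\le j\le K/16$, put $a_j=a_0-j$, $b_j=b_0+j$ and $\xi_j=b_0+2j$. Then $a_j\ge1$ and $\xi_j\le N-2$. For central $t$, let $\pi_{j,t}$ be the partition of $(0,\xi_j]$ into $(a_j,t]$, $(t,b_j]$ and singletons. It has exactly $K/2$ cells.

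**Lemma 6.** *The partitions of $(0,\xi_j]$ into at most $K/2$ convex cells that have least $w$-cost are exactly the $\pi_{j,t}$ with $t$ central.*

*Proof.* The cost of $\pi_{j,t}$ does not depend on $t$, because

$$(t-a_j)^2+(b_j-t)^2-c_t=2j(b_0-a_0)+2j^2.$$

In any partition, the quadratic terms and the central terms $c_i$ total less than $3N^3$. Thus $\pi_{j,t}$ costs less than $3N^3(j(j+1)+1)\le3N^5$. By the last term of (11), an optimal partition has a central threshold.

A partition has at most $a_0+1$ interior thresholds, and there are $a_0+2j$ noncentral interior positions. An optimal partition therefore leaves at least $2j$ of them unused, and pays $c_i$ for each. Every rank occurs at most twice, so their ranks sum to at least $j(j+1)$. Equality holds only for the partitions $\pi_{j,t}$, and any larger sum gives a larger cost. □

*Proof of Theorem 4.* Take $W(1)=W(r)=\frac12$ and scale the costs by 2. Let $w(s)$ be the total $w$-cost of the cells of $s$ on levels 1 and $r$. Then $0\le w(s)<Q$, where $Q=2w(0,N)+1$.

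Call $s$ *regular* if its finest partition contains $(0,1]$ and $(N-1,N]$. Let $V_j$ be the least $w(s)$ over regular vectors with $s_{K/2}=\xi_j$. Put $e(\xi_j)=V_j+Q$, and $e=0$ elsewhere. Define

$$g(b)=4Q(b-1)^+-e(b),\qquad h(a)=4Q(N-1-a)^+,$$

$$D_0(a,b)=w(a,b)+[a=0]\,g(b)+[b=N]\,h(a).$$

Since $g$ is nondecreasing and $h$ is nonincreasing, the densities of $D_0$ are at least 2. Its values are integers of size $O(N^6)$, and Lemma 5 applies.

On level 1, the terms $g$ and $h$ contribute $4Q(N-2)-e(s_{K/2})$ if $0<s_{K/2}<N$, and more than $4Q(N-2)$ otherwise. On level $r$, they contribute zero if $s$ is regular and at least $2Q$ otherwise.

Subtract $4Q(N-2)$ from the objective. For regular $s$ with $s_{K/2}=\xi_j$, the result is $w(s)-V_j-Q$, whose minimum is $-Q$ for every $j$. For every other $s$, the result is nonnegative. The two halves of the finest partition can be chosen independently, and each $\pi_{j,t}$ begins with $(0,1]$. By Lemma 6, the left halves of the optimal quantizers are exactly the partitions $\pi_{j,t}$.

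Obtain $D_{j,t}$ from $D_0$ by subtracting 1 at the single entry $(a_j,t)$. Here $t-a_j\ge2$, and four densities change by $\pm1$. So Lemma 5 realizes $D_{j,t}$ by a monotone measure.

The cell $(a_j,t]$ cannot occur on level 1, and it occurs at most once on level $r$. By integrality, the optimal quantizers for $D_{j,t}$ are those optimal for $D_0$ that contain this cell on level $r$. Their left half is $\pi_{j,t}$. We have thus obtained at least $KN/64$ instances with pairwise disjoint sets of correct answers.

A query to $D$ distinguishes at most one of these instances from $D_0$. By (10), with $a=a_j$, the table of $d$ on $\mathcal A\times\mathcal B$ changes only at

$$i\in\{a,t\},\ 2y=a+t+1\qquad\text{and}\qquad i\in\{a+1,t+1\},\ 2y=a+t+2.$$

Hence a query to $d$ distinguishes at most four instances from $D_0$.

A deterministic algorithm making at most $T$ queries therefore repeats its run on $D_0$ on all but at most $4T$ instances. It is correct on at most $4T+1$ of them. Averaging over the random choices of a randomized algorithm gives $4T+1\ge\frac23\cdot\frac{KN}{64}$. □

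## 8 Consequences for the Graph Problem

Dumitrescu and Wu [9, Section 8] generalize MRQ design to the bifurcate minimum-weight $r$-layered embedded path problem. The input consists of $r$ weighted acyclic graphs on the ordered vertices $0,\dots,N$. One seeks a path from $0$ to $N$ in each graph, of least total weight. The first path has at most two links, and each link expands into at most two links of the next path. For complete graphs with Monge weights and $\omega_k(a,a)=0$, they obtain $O(rN^2)$ time.

When $2^r\le N$, this is Problem 1, except that weights may be negative. Let

$$C=\max\{0,\,-\min_{k,a}\omega_k(a,a+1)\}.$$

The Monge inequality gives $\omega_k(a,b)\ge-C(b-a)$. Adding $C(b-a)$ to every weight therefore establishes (1), and it adds the constant $rCN$ to every solution.

Theorems 1 and 3 thus hold for the complete Monge graph problem with $2^r\le N$, with $U$ measured after this shift. Theorem 2 holds when the original weights are nonnegative. The instances of Section 7 show that $\Omega(2^rN)$ weight queries are necessary for $r\ge4$.

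## 9 Conclusion

For convex codecells with constant-time Monge costs, the $O(rN^2)$ bound for MRQ design can be improved at every rate, and a $(1+\epsilon)$-approximation takes nearly linear time for fixed $\epsilon$. For polynomially bounded integer costs and $r\ge4$, the complexity of exact design lies between $\Omega(2^rN)$ and $O(2^rN\log^3N)$. At high rates, exact design for two resolutions is therefore polynomially harder than for one.

Two questions remain open. For arbitrary real costs, Theorem 1 comes within a factor $O((\log\log N)^2)$ of the lower bound when $2^r=\Theta(N)$, but a gap remains at intermediate rates. Also, the lower bound uses a specially constructed distortion measure, so it does not exclude a faster exact algorithm for squared error.
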